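# The Price of Masking in Familywise Error Rate Control for Gaussian Means with Conservative Nulls

Claude

*Autonomous unpublished manuscript*

## Abstract

The i-FWER test lets an analyst explore masked $p$-values while controlling the familywise error rate (FWER). We determine how far its power can be improved by better masking. Our setting is one-sided testing of $n$ independent Gaussian means, where null means may be negative and the number of non-nulls exceeds every power of $\log n$.

We construct a problem in which an unrestricted FWER procedure has power tending to one, while every masking procedure given $s<2$ times the sample size has power tending to zero. The bound covers randomized and adaptively chosen masks, provided the procedure reveals data one hypothesis at a time and stops by a weighted count of missing bits, checked polynomially many times.

Conversely, when the non-null means are equal, the i-FWER test with the railway function and $s>2$ times the sample size asymptotically matches the power of any FWER procedure, up to that procedure's level. For such signals the worst-case price of masking is therefore exactly two, and the railway function attains it. For arbitrary non-null means the price lies between two and three. The tent and gap functions with fixed parameters have infinite price.

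## 1 Introduction

Suppose we observe independent $Z_i\sim N(\theta_i,1)$ for $i\in[n]$ and test
$$H_i:\theta_i\le 0\quad\text{versus}\quad \theta_i>0 .$$
The $p$-values are $P_i=\bar\Phi(Z_i)$, where $\bar\Phi=1-\Phi$. A null with $\theta_i<0$ is *conservative*. Let $S=\{i:\theta_i>0\}$ and $k=|S|$. For a procedure with rejection set $\mathcal R$,
$$\mathrm{FWER}(\theta)=\mathbb P_\theta(\mathcal R\not\subseteq S),\qquad \mathrm{power}(\theta)=\mathbb E_\theta|\mathcal R\cap S|/k .$$
A procedure has *level* $\alpha$ if its FWER is at most $\alpha$ for all $\theta\in\mathbb R^n$. Multiplying the sample size by $s$ replaces $\theta$ with $\sqrt s\,\theta$.

The i-FWER test of Duan, Ramdas and Wasserman (2020) works as follows. Fix $\alpha\le1/2$ and $p_*\in(0,\alpha]$, and put $w=p_*/(1-p_*)$. If $P<p_*$, the *missing bit* is $h(P)=1$ and the *masked value* is $g(P)=P$. Otherwise $h(P)=-1$ and
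$$g(P)=w(1-P)\quad\text{(tent)},\qquad g(P)=w(P-p_*)\quad\text{(railway)}.$$
The gap function reveals the $p$-values in $[p_l,p_u]$ and applies the tent fold to the others, with $w=p_l/(1-p_u)$.

The analyst sees all masked values and removes hypotheses one by one from a candidate set $\mathcal R_t$, learning the $p$-value of each hypothesis removed. Let $\mathcal R_t^\pm$ denote the candidates with $h=\pm1$. The test stops and rejects $\mathcal R_t^+$ as soon as
$$(1+w)^{|\mathcal R_t^-|+1}\le 1/(1-\alpha).\tag{1}$$
It has level $\alpha$ whatever the analyst does. We allow the analyst to randomize. We also check (1) before the first removal, which changes power by at most $1/k$.

Those authors compare masking functions by simulation and leave open whether better ones exist. We compare masking with *all* FWER procedures, including those tailored to the structure of the non-nulls. There are three findings, each for $k$ larger than every power of $\log n$.

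1. **Masking can cost a factor of two.** In one problem, a valid procedure has power tending to one. Every masking procedure in the sense of Section 2, with polynomially many checks, has power tending to zero with $s<2$ times the sample size.
2. **The railway function pays no more for equal signals.** If the non-null means are equal and $s>2$, a suitable analyst asymptotically matches any level-$\alpha'$ procedure, up to an additive $\alpha'$ in power. For arbitrary means, $s>3$ suffices.
3. **The tent and gap functions can cost an unbounded factor** when their parameters are fixed.

The factor two has a simple source. When the means are $\pm\mu$, a procedure must locate the non-nulls and must certify that no null of mean zero hides among them. With enough structure, the first task needs $2\mu^2>\log(n/k)$. The second needs $2\mu^2>\log k$. An unrestricted procedure can use the same evidence for both tasks. A masking procedure cannot, and in our example it pays the sum of the two costs.

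Section 2 gives the lower bound, and Section 3 gives the examples. Section 4 compares the masking functions. Proofs are in the appendices.

## 2 A lower bound for all masking procedures

We work with a class much larger than the i-FWER tests. Attach independent auxiliary noise $\xi_i$ to each hypothesis and write $X_i=(Z_i,\xi_i)$. Let $\mathbb P_0$ denote the law when $\theta=0$.

**Definition.** A *masking* consists of two parts.

- A *view* $\tau$, which is a possibly randomized function of $(X_1,\dots,X_n)$. Under $\mathbb P_0$, the $X_i$ must be conditionally independent given $\tau$.
- Labels $h_i=h_i(\tau,X_i)\in\{-1,0,1\}$ and weights $w_i=w_i(\tau)\in[0,1]$ such that
$$\mathbb P_0(h_i=1\mid\tau)\le w_i\,\mathbb P_0(h_i=-1\mid\tau).\tag{2}$$

The masking *passes* if $\sum_i w_i\mathbf 1\{h_i=-1\}\le1$. A *masking procedure with $N$ checks* is a list of $N$ maskings. It rejects either nothing or the set $\{i:h_i=1\}$ of one masking that passes. This choice may use all of the data.

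Conditional independence is preserved whenever we use the current view to pick an index $i$ and a function of $X_i$, and then reveal its value. The definition therefore allows a different mask for each hypothesis, data fission, gradual unmasking, and masks redesigned along the way.

Every i-FWER test is such a procedure with $N=n+1$. For the $t$-th masking, take the analyst's information at step $t$, give label $0$ to the revealed hypotheses, and set $w_i=w$. Since $\alpha\le1/2$, rule (1) implies $w(|\mathcal R_t^-|+1)\le1$. An analyst who is also told $|\mathcal R_0^-|$ is covered with $N=(n+1)^2$, by listing one run for each value of that count.

For $S\subseteq[n]$, let $\theta^S$ equal $\mu$ on $S$ and $-\mu$ elsewhere. We model structural knowledge by a family $\mathcal S$ known to contain $S$. The procedure may depend on $\mathcal S$ and $\mu$, but has no further information about $S$.

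**Theorem 1.** *Fix $\varepsilon>0$. Suppose $k\to\infty$, $k\le n/2$, $\log N\le k^{o(1)}$ and $0<2\mu^2\le(1-\varepsilon)\log n$. For every nonempty family $\mathcal S$ of $k$-subsets of $[n]$ and every masking procedure with $N$ checks,*
$$\frac1{|\mathcal S|}\sum_{S\in\mathcal S}\mathrm{power}(\theta^S)\le\frac{\log\binom nk-\log|\mathcal S|}{k(\log n-2\mu^2)}+o(1).$$

The numerator measures how much the structure says about $S$. If this is $o(\log n)$ per non-null, the structure is of no use to a masking procedure below the threshold $2\mu^2=\log n$.

**Related work.** Masking is due to Lei and Fithian (2018) and Lei, Ramdas and Fithian (2021). The stopping rule (1) builds on Janson and Su (2016). The railway function also appears in Duan, Ramdas, Balakrishnan and Wasserman (2020), and Zhao, Small and Su (2019) exploit conservative nulls without interaction.

Existing optimality results largely hold the mask fixed. Chao and Fithian (2021) identify the best unmasking order given the true conditional probabilities of the bits. Spector and Fithian (2022) derive asymptotically optimal knockoff statistics.

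Three works on the cost of withholding information are closest to ours. Goeman and Solari (2024) show that conditional selective procedures are dominated by unconditional ones. Ke, Liu and Ma (2024) compare knockoffs with benchmarks that do not mask. Chakraborty, Lee and Katsevich (2026) compute the power of sample splitting and null augmentation for false discovery rate control in a two-groups model. The last two analyze particular methods. We know of no earlier sharp comparison between all masks and all FWER procedures.

Several of our tools are borrowed. The independence condition on views is the rectangle property from communication complexity (Bar-Yossef et al., 2004). Lemma 1 uses a leave-one-out argument in the style of Barber, Candès and Samworth (2020). Lemma 3 uses the mixture calculation of Ingster (1997). Lemma 4 uses moment matching (see Wu and Yang, 2020), and is related to the signed-kernel reductions of Lou, Bresler and Pananjady (2024).

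## 3 Two examples in which masking loses power

### 3.1 A leave-one-out mirror test

Our competitor also uses large $p$-values as negative controls. The difference is that each hypothesis is selected using all the *other* $p$-values, unmasked.

Let $D_i\in\{0,1\}$ be a function of $(P_j)_{j\ne i}$ that is nonincreasing in each argument. Choose $0<p_0\le\alpha/(1+\alpha)$. Call $i$ a *witness* if $D_i=1$ and $P_i\ge1-p_0/\alpha$. If a witness exists, reject nothing. Otherwise reject $\{i:D_i=1,\ P_i\le p_0\}$.

**Lemma 1.** *Suppose each null $p$-value is independent of the vector of other $p$-values and satisfies $\mathbb P(P_i\le x)\le x$ for all $x\in[0,1]$. Then the expected number of false rejections is at most $\alpha$.*

### 3.2 Coded and clustered non-nulls

**Coded family.** Let $n=k^2$ and $r=\lceil k/\log k\rceil$. Let $\mathcal S$ be a maximal family of $k$-subsets such that $|S\setminus S'|>3r$ for distinct members.

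**Clustered family.** Fix $d\ge3$, let $d$ divide $k$, and let $n=k^{d-1}$. Partition $[n]$ into blocks of size $d$. Let $\mathcal S$ consist of all unions of $k/d$ blocks.

**Theorem 2.** *Let $\mu^2=\frac s2\log k$ for a fixed $s>1$, and let $k\to\infty$.*

*(a) For each family, a leave-one-out mirror test of level $1/\log k$ has power tending to one, uniformly over $S\in\mathcal S$.*

*(b) Suppose $s<2$ and $\log N\le k^{o(1)}$. Every masking procedure with $N$ checks has average power $o(1)$ on the coded family. On the clustered family its average power is at most*
$$\frac{(d-1)(d-2)}{d(d-1-s)}+o(1).$$

The last bound is below one for $s<2-2/d$. Even with clusters of three hypotheses, masking misses almost a third of the non-nulls when $s$ is close to one, while the mirror test finds nearly all of them.

## 4 Comparing the masking functions

### 4.1 The railway function

The next result shows that no structure, and no competitor, gives a larger separation for equal signals.

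**Theorem 3.** *Fix $\alpha\le1/2$, $p_*\in(0,\alpha]$ and $s>2$. Let $\mathcal A$ be any procedure of level $\alpha'$ for $n$ hypotheses. There is an analyst for the railway i-FWER test, depending only on $\mathcal A,n,p_*,s$, such that*
$$\mathrm{power}_{\rm railway}(\sqrt s\,\theta)\ge\mathrm{power}_{\mathcal A}(\theta)-\alpha'-o(1)$$
*along every sequence of mean vectors with $\log k/\log\log n\to\infty$, provided one of the following holds:*

*(a) the positive entries of $\theta$ are all equal, or are all at least $\sqrt{(\log k)/2}$;*

*(b) $s>3$.*

The null means are arbitrary, and the analyst needs no knowledge of $k$ or $\theta$. The analyst builds a synthetic dataset with law close to $N(\theta,I)$, without unmasking the promising hypotheses. The output of $\mathcal A$ on that dataset then becomes the candidate set.

**Remark 1.** The term $\alpha'$ accounts for procedures that reject everything with probability $\alpha'$. These have power $\alpha'$ however weak the signals are.

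### 4.2 The tent and gap functions

**Proposition 1.** *Let $n=k^2$, let $\mathcal S$ contain all $k$-subsets, and let $k,\mu\to\infty$ at any relative rate. An i-FWER test with the tent or gap function and fixed parameters has average power $o(1)$, for every analyst.*

This is an extreme form of the loss under conservative nulls that Duan, Ramdas and Wasserman observed in simulations.

### 4.3 The price of masking

A *problem* is a sequence of sets $\Theta_n\subseteq\mathbb R^n$, with $n\to\infty$ possibly along a subsequence, on which $\log k/\log\log n\to\infty$ uniformly. It is *solvable* if some procedures with level tending to zero have power tending to one uniformly on $\Theta_n$.

The *price* of a class of tests is the infimum of all $s$ with the following property: for every solvable problem, some tests in the class have power tending to one uniformly on $\sqrt s\,\Theta_n$.

**Corollary 1.** *With $\alpha\le1/2$ and the parameters of the named masking functions fixed, the prices are as follows.*

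| Class of tests | Equal non-null means | Arbitrary non-null means |
|---|---|---|
| Masking procedures with polynomially many checks | $2$ | in $[2,3]$ |
| i-FWER, railway function | $2$ | in $[2,3]$ |
| i-FWER, tent or gap function | $\infty$ | $\infty$ |

*Proof.* Theorem 3 gives the upper bounds. For the lower bound, apply Theorem 2 to the coded family with $s$ arbitrarily close to one. For the last row, apply Proposition 1 to multiples of $\mu=\sqrt{3\log n}$. At that value of $\mu$, the Bonferroni test of level $1/\log n$ has power tending to one. ∎

## 5 Discussion

For equal signals, no redesign of the mask within the class of Section 2 improves the worst-case price of the railway function. Going below two requires leaving that class. The mirror test does so in our examples, but it gives up a common view that a person could inspect.

The results are asymptotic and worst-case. The examples use many strongly conservative nulls, and the loss on a given dataset may be much smaller. We have not determined the exact price for unequal signals. The obstacle in our proof is that a competitor may reject a few very weak non-nulls, whose missing bits are hard to predict.

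## References

- Barber, R. F., Candès, E. J. and Samworth, R. J. (2020). Robust inference with knockoffs. *Ann. Statist.* 48.
- Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.* 68.
- Chakraborty, A., Lee, J. and Katsevich, E. (2026). Power of masking methods for adaptive testing in a multivariate normal means problem. arXiv:2601.07764.
- Chao, P. and Fithian, W. (2021). AdaPT-GMM: Powerful and robust covariate-assisted multiple testing. arXiv:2106.15812.
- Duan, B., Ramdas, A., Balakrishnan, S. and Wasserman, L. (2020). Interactive martingale tests for the global null. *Electron. J. Stat.* 14.
- Duan, B., Ramdas, A. and Wasserman, L. (2020). Familywise error rate control by interactive unmasking. arXiv:2002.08545.
- Goeman, J. and Solari, A. (2024). On selection and conditioning in multiple testing and selective inference. *Biometrika*; arXiv:2207.13480.
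- Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* 6.
- Janson, L. and Su, W. (2016). Familywise error rate control via knockoffs. *Electron. J. Stat.* 10.
- Ke, Z. T., Liu, J. S. and Ma, Y. (2024). Power of knockoff: The impact of ranking algorithm, augmented design, and symmetric statistic. *J. Mach. Learn. Res.* 25.
- Lei, L. and Fithian, W. (2018). AdaPT: An interactive procedure for multiple testing with side information. *J. R. Stat. Soc. B* 80.
- Lei, L., Ramdas, A. and Fithian, W. (2021). A general interactive framework for false discovery rate control under structural constraints. *Biometrika* 108.
- Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some statistical models. Preprint.
- Spector, A. and Fithian, W. (2022). Asymptotically optimal knockoff statistics via the masked likelihood ratio. arXiv:2212.08766.
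- Wu, Y. and Yang, P. (2020). Polynomial methods in statistical inference: Theory and practice. *Found. Trends Commun. Inf. Theory* 17.
- Zhao, Q., Small, D. S. and Su, W. (2019). Multiple testing when many $p$-values are uniformly conservative. *J. Amer. Statist. Assoc.* 114.

## Appendix A Proofs of Theorem 1 and Proposition 1

The idea is that the region labeled $-1$ must be likely under $+\mu$ or under $-\mu$. In the first case the non-nulls prevent the masking from passing. In the second case the conservative nulls do.

### A.1 An exponential inequality

**Lemma 2.** *Let $(B_i,W_i)$ be independent pairs with $B_i\in\{0,1\}$, $W_i\in[0,1]$ and $\mathbb EB_i\le\rho\,\mathbb EW_i$. Then*
$$\mathbb P\Big(\sum_iB_i\ge x,\ \sum_iW_i\le1\Big)\le e\Big(1+\frac1{2\rho}\Big)^{-x}.$$

*Proof.* Let $e^\lambda=1+1/(2\rho)$. Then
$$e^{\lambda B_i-W_i}\le e^{-W_i}+(e^\lambda-1)B_i\le1-\frac{W_i}2+\frac{B_i}{2\rho}.$$
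The right side has mean at most one. Multiply over $i$ and apply Markov's inequality. ∎

We always take $W_i=w_i\mathbf 1\{h_i=-1\}$ and condition on the view. Write $f_\pm(z)=e^{\pm\mu z-\mu^2/2}$. Under $\theta^S$, Bayes' formula shows that the $X_i$ remain independent given $\tau$. The law of $X_i$ is its conditional law under $\mathbb P_0$, tilted by $f_+(Z_i)$ if $i\in S$ and by $f_-(Z_i)$ otherwise.

We also use the *product prior*, under which each $i$ belongs to $S$ independently with probability $\pi=k/n$. Under this prior, the pairs $(\mathbf 1\{i\in S\},X_i)$ are independent given $\tau$ for the same reason.

Put $\Delta=\log\binom nk-\log|\mathcal S|$. Since $k$ is a mode of the binomial$(n,\pi)$ distribution, $\binom nk\pi^k(1-\pi)^{n-k}\ge1/(n+1)$. Hence every event concerning $S$, the data and the views satisfies
$$\mathbb P_{\text{uniform on }\mathcal S}(\cdot)\le(n+1)e^\Delta\,\mathbb P_{\text{product}}(\cdot).\tag{3}$$

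### A.2 Proof of Theorem 1

Set
$$A=(\log n)^{1/4},\quad \Lambda=e^{2\mu(\mu+A)},\quad \ell=\log(Nk),\quad M=k/\ell^2,\quad \Gamma=\log n-2\mu^2 .$$
Then $\ell=k^{o(1)}$ and $M\to\infty$. Let $\beta=\Delta/(k\Gamma)$. We may assume $\beta\le1$. Fix $\delta>0$.

The expected number of non-nulls with $Z_i>\mu+A$ is $o(k)$. It therefore suffices to count rejections in
$$G=\{i\in S:h_i=1,\ Z_i\le\mu+A\}.$$

For one masking, define
$$a_i=\mathbb E_0\big[f_+(Z_i)\mathbf 1\{h_i=1,\ Z_i\le\mu+A\}\mid\tau\big],\qquad b_i^\pm=\mathbb E_0\big[f_\pm(Z_i)W_i\mid\tau\big].$$
By (2), the identity $\sqrt{f_+f_-}=e^{-\mu^2/2}$, and the Cauchy–Schwarz inequality,
$$a_i\le e^{\mu^2/2+\mu A}\,\mathbb E_0[W_i\mid\tau]\le e^{\mu^2+\mu A}\sqrt{b_i^+b_i^-}.$$
Thus
$$a_i^2\le\Lambda\, b_i^+b_i^-.\tag{4}$$
Say that $i$ has *type I* if $a_i\le Mb_i^+$, and *type II* otherwise. Types are determined by $\tau$. By (4), a type II index satisfies $a_i\le(\Lambda/M)b_i^-$.

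**Type I.** Fix $S$, and let $B_i$ indicate that $i\in G$ has type I. Given $\tau$, Lemma 2 applies with $\rho=M$. So the probability that some masking passes with at least $\delta k$ such indices is at most
$$Ne\exp\{-\delta k/(4M)\}=Ne\exp(-\delta\ell^2/4)\to0 .$$

**Type II.** Work under the product prior, and let $B_i$ indicate that $i\in G$ has type II. Up to a common normalizing factor, $\mathbb E[B_i\mid\tau]$ is either $0$ or $\pi a_i$, while $\mathbb E[W_i\mid\tau]$ is at least $(1-\pi)b_i^-$. Lemma 2 therefore applies with
$$\rho=2\pi\Lambda/M=2\ell^2\Lambda/n .$$
Since $\Gamma\ge\varepsilon\log n$, we have $\log\{1/(2\rho)\}=(1-o(1))\Gamma$.

Now use (3). Under the uniform prior on $\mathcal S$, the probability that some masking passes with at least $(\beta+\delta)k$ such indices is at most
$$Ne(n+1)\exp\{\beta k\Gamma-(1-o(1))(\beta+\delta)k\Gamma\}\to0 .$$

The average power is thus at most $\beta+2\delta+o(1)$. Let $\delta\downarrow0$. ∎

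### A.3 Proof of Proposition 1

We may assume $w\le1$, since otherwise (1) never holds. Consider a hypothesis that is still masked, and let $x=\bar\Phi^{-1}(g(P_i))$. Its statistic is either $x$ or $-x'$, where $\bar\Phi(x')=\bar\Phi(x)/w$. Under $\mathbb P_0$ these two values have conditional odds $w:1$.

Suppose $x\ge\mu/2$. For large $\mu$ we have $x'\ge\mu/4$. The inequality $\bar\Phi(x)\le e^{-x'(x-x')}\bar\Phi(x')$ then gives $x-x'\le4\log(1/w)/\mu$.

Let $B_i=\mathbf 1\{i\in S,\ h_i=1,\ Z_i\ge\mu/2\}$. Under the product prior, $\mathbb E[B_i\mid\tau]$ vanishes unless $i$ is masked and $x\ge\mu/2$. In that case
$$\frac{\mathbb E[B_i\mid\tau]}{\mathbb E[W_i\mid\tau]}\le\frac{\pi f_+(x)}{(1-\pi)f_-(-x')}\le2\pi e^{\mu(x-x')}\le\frac{2}{kw^4}.$$

Apply Lemma 2, and then (3) with $\Delta=0$. The probability that some check passes with $\sum_iB_i\ge\delta k$ is at most $Ne(n+1)\{4/(kw^4)\}^{\delta k}$, which tends to zero. The expected fraction of non-nulls with $Z_i<\mu/2$ also tends to zero. ∎

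## Appendix B Proofs for the examples

### B.1 Proof of Lemma 1

Fix a null $i$. Let $F_i$ be the event that $D_i=1$ and that no $j\ne i$ is a witness when $P_i$ is replaced by $p_0$. This event depends only on the other $p$-values.

Raising $P_i$ can only deselect other hypotheses. Therefore $F_i$ occurs whenever $i$ is rejected. For the same reason, $i$ is the only witness on $F_i\cap\{P_i\ge1-p_0/\alpha\}$. Since $\mathbb P(P_i\ge1-p_0/\alpha)\ge p_0/\alpha$,
$$\mathbb P(i\text{ is rejected})\le p_0\,\mathbb P(F_i)\le\alpha\,\mathbb P(i\text{ is the only witness}).$$
The events on the right are disjoint for different $i$. Summing over the nulls completes the proof. ∎

### B.2 Proof of Theorem 2

**Part (a).** Put $u=\sqrt{(\log k)/2}$ and write $\mu=(1+\eta)u$ with $\eta>0$. Use $p_0=\bar\Phi(u)$ and level $1/\log k$. Let $H=\{j:Z_j\ge u\}$. Gaussian tail bounds give
$$\mathbb P(j\notin H)\le k^{-\eta^2/4}\quad(j\in S),\qquad \mathbb P(j\in H)\le k^{-1-\eta}\quad(j\notin S).\tag{5}$$

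A witness must have $Z_j\le-u'$, where $\bar\Phi(u')=p_0\log k$ and hence $u'=u-o(1)$. The probability that some non-null is a witness is at most $k\bar\Phi(\mu+u')\to0$. It remains to choose the $D_i$ so that, with probability tending to one, no null is selected and all but $o(k)$ non-nulls are selected.

For the coded family, let $D_i=1$ if some $S'\in\mathcal S$ contains $i$ and satisfies $|S'\setminus(H\cup\{i\})|\le r$. This rule has the required monotonicity. By (5) and Markov's inequality, both $|S\setminus H|\le r$ and $|H\setminus S|\le r$ hold with probability tending to one. On that event every other member $S'$ has $|S'\setminus H|>2r\ge r+1$. The selected set is then exactly $S$.

For the clustered family, let $D_i=1$ if the other $d-1$ members of the block of $i$ lie in $H$. The expected number of selected nulls is at most $nk^{-(1+\eta)(d-1)}\to0$. Each non-null is selected with probability tending to one.

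**Part (b).** We apply Theorem 1. For the coded family, maximality implies that every $k$-subset differs from some member of $\mathcal S$ in at most $3r$ elements. Hence
$$\Delta\le\log\{(3r+1)(kn)^{3r}\}=O(k),\qquad \Gamma=(2-s)\log k .$$
For the clustered family,
$$\Delta=\log\binom nk-\log\binom{n/d}{k/d}\sim\Big(1-\frac1d\Big)(d-2)k\log k,\qquad \Gamma=(d-1-s)\log k .$$
Substituting these values gives the two bounds. ∎

## Appendix C Proof of Theorem 3

There are two difficulties. First, a valid procedure might reject many weak non-nulls, whose bits could be negative. Lemma 3 limits this. Second, $\mathcal A$ may be sensitive to tiny changes in the law of its input. Lemma 4 provides a sufficiently accurate simulation for all means at once.

Write $C=\sqrt s$ and $L=\sqrt{2\log k}$, and let $\phi$ be the standard normal density. Fix $c\in(\sqrt2,C)$, with $c^2>3$ if $s>3$. Fix $b\in(c/(2C),1/2)$. The constants $c_1,c_2,\dots$ depend only on $p_*$ and these choices. If $\mathcal A$ is randomized, we regard its independent seed as part of its input.

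### C.1 Hiding nulls among the non-nulls

**Lemma 3.** *Let $Y\sim N(\theta,I)$ and $0<\delta\le1/2$. Let $\mathcal E$ be the event that $\mathcal A(Y)\not\subseteq S$ or*
$$\sum_{i\in\mathcal A(Y)\cap S}e^{-\theta_iY_i}>\sqrt k/\delta^2 .$$
*Then $\mathbb P_\theta(\mathcal E)\le\alpha'+2\delta$.*

*Proof.* Replace each positive $\theta_i$ by zero, independently, with probability $\epsilon_i=\delta k^{-1/2}e^{-\theta_i^2/2}$. Let $\mathbb Q$ be the resulting law of $Y$. Then
$$\chi^2(\mathbb Q\,\|\,\mathbb P_\theta)=\prod_{i\in S}\{1+\epsilon_i^2(e^{\theta_i^2}-1)\}-1\le e^{\delta^2}-1\le4\delta^2 .$$
So the total variation distance is at most $\delta$.

Given $Y$, the replacements are independent. The odds that $\theta_i$ was replaced are $o_i\ge\delta k^{-1/2}e^{-\theta_iY_i}$. Consider an outcome in $\mathcal E$. Either an original null is rejected, or the conditional probability that no rejected mean was replaced equals
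$$\prod_{i\in\mathcal A(Y)}(1+o_i)^{-1}\le\Big(1+\sum_{i\in\mathcal A(Y)}o_i\Big)^{-1}\le\delta .$$
Since $\mathcal A$ has level $\alpha'$, we get $(1-\delta)\mathbb Q(\mathcal E)\le\alpha'$. Hence $\mathbb Q(\mathcal E)\le\alpha'+\delta$, and the claim follows. ∎

### C.2 Simulation under the railway function

Let $z_*=\bar\Phi^{-1}(p_*)$ and $x(z)=\bar\Phi^{-1}(g(\bar\Phi(z)))$. The analyst sees $x_i=x(Z_i)$, which equals $Z_i$ when the bit is positive.

For large $u$, the set $I(u)=\{z<z_*:x(z)\ge u\}$ is an interval with right endpoint $z_*$ and standard normal measure $\bar\Phi(u)/w$. Its length therefore satisfies
$$|I(u)|\le c_1e^{-u^2/2}.\tag{6}$$

Let $K(z,\cdot)$ be the density of $N(z/C,\,1-C^{-2})$. This kernel maps $N(C\theta,1)$ to $N(\theta,1)$ for every real $\theta$. Its variance exceeds $1/2$. Consequently $K\le1$, and
$$K(v,y)\ge c_2e^{-y^2}\quad\text{for all }v\in[z_*-1,z_*]\text{ and }y\in\mathbb R.\tag{7}$$

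**Lemma 4.** *Let $T=c_3\sqrt{\log\log n}$ with $c_3$ large enough. For all large $n$ there is a Markov kernel with density $K'$ such that:*

*(i) $K'(z,y)\ge K(x(z),y)\,\mathbf 1\{x(z)\ge T,\ c|y|\le x(z)\}$ for all $z\ne z_*$ and all $y$;*

*(ii) for every $\theta\in\mathbb R$, the image of $N(C\theta,1)$ under $K'$ is within total variation distance $n^{-3}$ of $N(\theta,1)$.*

*Proof.* We change $K$ on $I=I(T)$ to obtain (i). We then cancel the effect of that change on the adjacent interval $J=[z_*-1,\,z_*-|I|)$. Let $m=\lceil\log n\rceil$. By (6), we may assume $|I|\le1/(8m^2)$, so that $|J|\ge1/2$.

**The change on $I$.** For $z\in I$, let $\mathcal W_z=\{y:c|y|\le x(z)\}$ and
$$\lambda(z)=\frac{\int_{\mathcal W_z}K(x(z),y)\,dy}{\int_{\mathcal W_z}K(z,y)\,dy}.$$
We have $\lambda(z)\le1$, because $\mathcal W_z$ is a symmetric interval and $|z|\le x(z)$. Define
$$D(z,y)=\mathbf 1\{y\in\mathcal W_z\}\,\{K(x(z),y)-\lambda(z)K(z,y)\}.$$
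Then $\int D(z,y)\,dy=0$ and $\int|D(z,y)|\,dy\le2$, and $K+D$ satisfies (i) on $I$. Also $|D(z,y)|\le\mathbf 1\{x(z)\ge c|y|\}$, so (6) gives
$$\int_I|D(z,y)|\,dz\le c_1\exp\{-\tfrac12\max(T^2,c^2y^2)\}\le c_1e^{-y^2}e^{-(1-2/c^2)T^2/2}.\tag{8}$$

**The correction on $J$.** Let $z\mapsto\tilde z$ be the increasing affine map taking the closure of $J$ onto $[-1,1]$. With $Q_j$ the Legendre polynomials, put
$$\Pi(v,z)=\frac1{|J|}\sum_{j<m}(2j+1)Q_j(\tilde v)Q_j(\tilde z).$$
By orthogonality, $\int_J\Pi(v,z)q(v)\,dv=q(z)$ for every polynomial $q$ of degree less than $m$.

On $[-1,1]$ we have $|Q_j|\le1$. For $t\ge1$, Laplace's integral formula gives
$$|Q_j(t)|\le\big(t+\sqrt{t^2-1}\big)^j\le e^{j\sqrt{2(t-1)}}.$$
Points $z\in I$ have $1\le\tilde z\le1+4|I|$. Therefore $|\Pi|\le2em^2\le6m^2$ on $J\times I$.

Now set $K'=K+D$ on $I$, set
$$K'(v,y)=K(v,y)-\int_I\Pi(v,z)D(z,y)\,dz\quad\text{for }v\in J,$$
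and set $K'=K$ elsewhere. By (7) and (8), $K'$ is nonnegative when $c_3$ is large enough. It integrates to one in $y$. Property (i) holds on $I$ by construction. It holds for $z>z_*$ because $x(z)=z$, and at the remaining points because its right side vanishes.

**Accuracy.** Let $\psi(z)=\phi(z-C\theta)$. The output densities of $K'$ and $K$ differ by
$$\int_ID(z,y)\Big\{\psi(z)-\int_J\Pi(v,z)\psi(v)\,dv\Big\}dz.\tag{9}$$
Fourier inversion gives $\sup|\phi^{(m)}|\le\mathbb E|N(0,1)|^m\le\sqrt{2^mm!}$. On $[z_*-1,z_*]$, the function $\psi$ is thus within $\sqrt{2^m/m!}$ of its Taylor polynomial of degree $m-1$ at $z_*$, uniformly in $\theta$.

The expression in braces vanishes for that polynomial. Hence (9) has $L^1$ norm at most $2(1+6m^2)\sqrt{2^m/m!}$. This is below $n^{-3}$ for large $n$. ∎

### C.3 The analyst

The data are $Z\sim N(C\theta,I)$. The analyst takes three steps.

1. For each $i$, draw $Y_i^\circ$ from $K(x_i,\cdot)$. If $x_i\ge T$ and $c|Y_i^\circ|\le x_i$, *retain* $i$ and set $Y_i=Y_i^\circ$. Otherwise remove $i$ and learn $Z_i$. Then draw $Y_i$ from the density proportional to the difference between the two sides of Lemma 4(i) at $z=Z_i$.
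2. Remove every remaining hypothesis outside $\mathcal A(Y)$.
3. Remove the rest in increasing order of $x_i$.

For the analysis, we continue these steps even after the test has stopped. Given $Z_i$, the variable $Y_i$ has density $K'(Z_i,\cdot)$. The coordinates of $Y$ are independent, and its law is within total variation distance $n^{-2}$ of $N(\theta,I)$.

Let $u=cL/2$. Since $\log k/\log\log n\to\infty$, eventually $u\ge T$. The sequence of candidate sets then passes through
$$\mathcal R^*=\{i\in\mathcal A(Y):i\text{ is retained},\ x_i\ge u\}.$$
If $\mathcal R^*$ contains no negative bit, then (1) holds there, because $p_*\le\alpha$. In that case the test stops at $\mathcal R^*$ or earlier, and it rejects all of $\mathcal R^*$.

### C.4 Completing the proof

Take $\delta=1/\log k$ in Lemma 3, and let $S_+=\{i:\theta_i\ge bL\}$.

**Weak non-nulls contribute little.** Outside $\mathcal E$, consider the non-nulls in $\mathcal A(Y)$ with $\theta_i<bL$ and $Y_i\le L/2$. Each has $e^{-\theta_iY_i}\ge k^{-b}$, so there are at most $k^{1/2+b}/\delta^2=o(k)$ of them. The expected number of non-nulls with $\theta_i<bL$ and $Y_i>L/2$ is also $o(k)$. Together with Lemmas 3 and 4, this gives
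$$\frac1k\,\mathbb E\big[\,|\mathcal A(Y)\cap S_+|\,\mathbf 1_{\mathcal E^c}\big]\ge\mathrm{power}_{\mathcal A}(\theta)-\alpha'-o(1).\tag{10}$$
If all non-null means are equal and less than $bL$, the left side is zero and the theorem follows. In case (a) we may therefore assume $S=S_+$.

**Strong non-nulls are retained.** Let $i\in S_+$. Since $Cb>c/2$, we have $Z_i\ge u$ with probability $1-o(1)$, and then $x_i=Z_i$. Moreover, $Y_i^\circ$ equals $Z_i/C$ plus centered Gaussian noise of variance less than one. Since $c<C$, the index $i$ is retained with probability $1-o(1)$. These estimates are uniform over $S_+$. Thus (10) remains true with $\mathcal R^*$ in place of $\mathcal A(Y)$.

**There are no negative bits.** Outside $\mathcal E$, the set $\mathcal R^*$ contains no nulls. For $i\in S$, let $q_i(y)$ be the sub-density of $Y_i$ on the event that $i$ is retained, $x_i\ge u$, and $h(P_i)=-1$. Using $K\le1$ and (6),
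$$q_i(y)\le\int_{I(\max(u,c|y|))}\phi(z-C\theta_i)\,dz\le c_1\exp\Big\{-\tfrac12\max(u^2,c^2y^2)-\tfrac12C^2\theta_i^2+C\theta_iz_*\Big\}.$$
We have
$$\max(u^2,c^2y^2)-y^2\ge(1-c^{-2})u^2=(c^2-1)L^2/4 .$$
It follows that $q_i(y)\le\gamma\,e^{-\theta_iy}\phi(y-\theta_i)$, where
$$\gamma=c_4\max_{i\in S}\exp\Big\{-\frac{(c^2-1)L^2}8-\frac{(C^2-1)\theta_i^2}2+C\theta_iz_*\Big\}.$$

In case (b), $c^2>3$, and the terms involving $\theta_i$ are bounded above. In case (a), $c^2>2$ and $\theta_i\ge bL$, and
$$\frac{(C^2-1)b^2}2>\frac{(1-C^{-2})c^2}8>\frac18 .$$
In both cases there is a constant $\eta>0$ such that, eventually, $\gamma\le e^{-(1/4+\eta)L^2}=k^{-1/2-2\eta}$.

Now take a union bound over $i\in S$. In the $i$-th term, the other coordinates of $Y$ are independent of everything generated at coordinate $i$. Replacing their law by the Gaussian one costs at most $n^{-2}$. Writing $\mathbb E_\theta$ for expectation under $Y\sim N(\theta,I)$, we obtain
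$$\mathbb P(\mathcal E^c,\ \mathcal R^*\text{ has a negative bit})\le\gamma\,\mathbb E_\theta\Big[\mathbf 1_{\mathcal E^c}\sum_{i\in\mathcal A(Y)\cap S}e^{-\theta_iY_i}\Big]+\frac1n\le\frac{\gamma\sqrt k}{\delta^2}+\frac1n\to0 .$$

So on $\mathcal E^c$ the test rejects all of $\mathcal R^*$, except with probability $o(1)$. Combining this with (10) for $\mathcal R^*$ proves the theorem. ∎
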